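\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{IPAS Revisited: Stationarity of All Accumulation Points under Square Summable Projection Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The IPAS method of Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v{s}i\'c minimizes a weighted finite sum under linear equality constraints, using adaptive sample sizes and inexact projections with square summable tolerances $\eta_k$. Its known guarantee is that a bounded sequence of iterates almost surely has at least one stationary accumulation point. The same method is analyzed here without the boundedness assumption. It is proved that if the Hessian of the objective is Lipschitz continuous, then the fourth powers of the projected gradient norms are almost surely summable, so every accumulation point is stationary. No convexity, Sard or \L{}ojasiewicz condition is used. More generally, for a $\gamma$-H\"older Hessian all accumulation points are stationary if $\sum_k\eta_k^{1+\gamma}<\infty$. The exponent is sharp: for $\eta_k=(k+1)^{-\alpha}$ this conclusion is guaranteed if and only if $\alpha>1/(1+\gamma)$. If only the gradients are Lipschitz continuous, nonstationary accumulation points may exist, but the projected gradient still tends to zero along a set of iterations of density one.
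\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{problem}
\min_{Ax=b} f(x):=\sum_{i=1}^N w_if_i(x),
\end{equation}
where the functions $f_i:\R^n\to\R$ are smooth and possibly nonconvex, the weights $w_i\ge0$ add up to one, and $A\in\R^{m\times n}$ has rank $m$. In large data fitting problems both an evaluation of $f$ and a projection on the feasible set are costly, so one would like to approximate both.

Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v{s}i\'c \cite{ipas} designed the IPAS method for this purpose. It combines the additional sampling technique of \cite{lsos,asntr}, the nonmonotone line search of \cite{li}, and projections computed up to a residual $\eta_k$, where $\sum_k\eta_k^2<\infty$. Their main result \cite[Theorem 4.10]{ipas} is the following. If the functions $f_i$ are bounded from below and have Lipschitz continuous gradients, and if the iterates are bounded, then almost surely (a.s.) \emph{some} accumulation point is stationary. Stationarity of all accumulation points is obtained there in two special situations: when the full sample is never reached, and when the descent test of the method fails only finitely often.

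Additional sampling has since been extended to nonlinear equality constraints \cite{aspen} and to box constraints \cite{asbox}. In the latter case all accumulation points are stationary \cite[Theorem 3.4]{asbox}, but the projections are exact. Inexact projections that return feasible points are also well understood, see for example \cite{ferreira}. The difficulty with IPAS is that its iterates are infeasible. If the Lagrange multiplier is not zero, a projection error of size $\eta_k$ changes $f$ by an amount of order $\eta_k$, and these amounts need not be summable. The method thus behaves like a line search with a nonsummable relaxation term. For such line searches in unconstrained optimization, Grapiglia and Sachs \cite{gs} proved complexity bounds and $\liminf_k\|\nabla f(x_k)\|=0$. Their result on the full limit requires the relaxation to be $o(\|\nabla f(x_k)\|^2)$, which is not the case here.

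Our approach rests on the observation that the objective can increase along the feasible set, to leading order, only by overshooting in directions of large curvature. We remove this overshoot, in the analysis only, by a Newton-type correction. The corrected objective increases by $O(\eta_k^2)$ per iteration instead of $O(\eta_k)$, and this is summable. The idea of following the floor of a valley instead of the oscillating iterates is known from the study of gradient descent at the edge of stability, in particular from Arora, Li and Panigrahi \cite{arora}, who work near a manifold of minimizers under an eigenvalue gap. The merit function built here is global and requires neither.

With $d(x)$ denoting the exact projected gradient direction, the contributions are as follows.
\begin{itemize}
\item If the Hessian of $f$ is Lipschitz continuous, the unmodified IPAS method satisfies $\sum_k\|d(x_k)\|^4<\infty$ a.s., and \emph{every} accumulation point is stationary. The iterates are not assumed to be bounded. For a $\gamma$-H\"older Hessian, $\sum_k\eta_k^{1+\gamma}<\infty$ implies $\sum_k\|d(x_k)\|^{2+2\gamma}<\infty$.
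\item Under the smoothness assumption of \cite{ipas} alone, and again without boundedness, $d(x_k)\to0$ a.s. along a set of density one, with a bound on the rate. This contains \cite[Theorem 4.10]{ipas}.
\item The relation between smoothness and tolerances is sharp. In particular, for square summable tolerances the Lipschitz Hessian cannot be replaced by a $\gamma$-H\"older Hessian for any $\gamma<1$, even if the iterates are bounded.
\item If the full sample line search is applied to the Lagrangian, then $\sum_k\|d(x_k)\|^2<\infty$ a.s. with no assumption on the Hessian.
\end{itemize}

Section 2 collects notation and auxiliary facts, and Section 3 recalls the method. The positive results are proved in Section 4, the main one being Theorem \ref{main}. Section 5 contains the examples that show sharpness, and Section 6 gives concluding remarks.

\section{Preliminaries}

Let $S=\{x\in\R^n\;|\;Ax=b\}$, let $P$ be the orthogonal projector on $\ker A$, and put $C_A=\|A^T(AA^T)^{-1}\|$. The projection on $S$ is the affine map $\pi_S(y)=y-A^T(AA^T)^{-1}(Ay-b)$. Therefore
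\begin{equation}\label{d}
d(x):=\pi_S(x-\nabla f(x))-x=-P\nabla f(x)-(x-\pi_S(x)).
\end{equation}
The two terms on the right are orthogonal, so $d(x)=0$ if and only if $x$ is feasible and stationary for \eqref{problem}.

An \emph{inexact projection} of $y$ with tolerance $\eta$ is any point $\tilde\pi_S(y)=y-A^T\tilde\lambda$ whose residual $r=AA^T\tilde\lambda-Ay+b$ satisfies $\|r\|\le\eta$. Solving for $\tilde\lambda$ gives
\begin{equation}\label{err}
\tilde\pi_S(y)=\pi_S(y)+\delta,\qquad \delta=-A^T(AA^T)^{-1}r\perp\ker A,\qquad\|\delta\|\le C_A\eta .
\end{equation}

Two known lemmas will be needed. The first is the deterministic case of the Robbins--Siegmund theorem.

\begin{lemma}\cite{rs}\label{RS}
Let $a_k,b_k,\alpha_k,\beta_k\ge0$ satisfy $a_{k+1}\le(1+\alpha_k)a_k-b_k+\beta_k$ for all large $k$, with $\sum_k(\alpha_k+\beta_k)<\infty$. Then $\{a_k\}$ converges and $\sum_kb_k<\infty$.
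\end{lemma}

\begin{lemma}\label{matrix}
If $\psi:\R\to\R$ is $1$-Lipschitz and $H,H'$ are symmetric matrices, then $\|\psi(H)-\psi(H')\|_F\le\|H-H'\|_F$.
\end{lemma}
\begin{proof}
Let $\{e_i\}$, $\{e_j'\}$ be orthonormal eigenbases of $H$, $H'$, with eigenvalues $h_i$, $h_j'$. Then $e_i^T(\psi(H)-\psi(H'))e_j'=(\psi(h_i)-\psi(h_j'))e_i^Te_j'$, while $e_i^T(H-H')e_j'=(h_i-h_j')e_i^Te_j'$. Square and sum over $i,j$.
\end{proof}

\section{The Method}

We recall the algorithm of \cite{ipas}. A sample $\mathcal I$ is a list of indices, each equal to $i$ with probability $w_i$, drawn independently of each other and of everything computed before. We write $f_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}f_i$. The method uses positive sequences $\{\varepsilon_k\}$ and $\{\eta_k\}$, the latter nonincreasing, such that
\begin{equation}\label{sums}
\sum_{k=0}^\infty\varepsilon_k<\infty,\qquad\sum_{k=0}^\infty\eta_k^2<\infty .
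\end{equation}
All inexact projections in iteration $k$ have tolerance $\eta_k$ and are otherwise arbitrary.

\medskip
\noindent{\bf Algorithm 1: IPAS} \cite{ipas}
\begin{itemize}
\item[\textbf{S0}] Take $x_0\in\R^n$, $N_0\in\{1,\dots,N\}$, $\beta,c,c_1,t_{\min}\in(0,1)$ and $C>0$. For $k=0,1,\dots$ perform S1--S5.
\item[\textbf{S1}] If $N_k<N$, draw a sample $\N_k$ of size $N_k$. Otherwise let $f_{\N_k}=f$ and $N_{k+1}=N$.
\item[\textbf{S2}] Let $p_k=\tilde\pi_S(x_k-\nabla f_{\N_k}(x_k))-x_k=-\nabla f_{\N_k}(x_k)-A^T\tilde\lambda_k$. If $N_k=N$ and the test
\begin{equation}\label{test}
\nabla f(x_k)^Tp_k\le-c\|p_k\|^2
\end{equation}
fails, end the iteration with $x_{k+1}=\tilde\pi_S(x_k)$.
\item[\textbf{S3}] Let $t_k$ be the first of the numbers $1,\beta,\beta^2,\dots$ for which
\begin{equation}\label{ls}
f_{\N_k}(x_k+t_kp_k)\le f_{\N_k}(x_k)+c_1t_k\nabla f_{\N_k}(x_k)^Tp_k+\varepsilon_k .
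\end{equation}
If $N_k<N$, the backtracking also stops once $t_k<t_{\min}$. Put $\bar x_k=x_k+t_kp_k$.
\item[\textbf{S4}] If $N_k=N$, end the iteration with $x_{k+1}=\bar x_k$. Otherwise draw a sample $\D_k$ of size between $1$ and $N-1$ and let $s_k=\tilde\pi_S(x_k-\nabla f_{\D_k}(x_k))-x_k$.
\item[\textbf{S5}] If
\begin{equation}\label{ac}
f_{\D_k}(\bar x_k)\le f_{\D_k}(x_k)-c\|s_k\|^2+C\varepsilon_k,
\end{equation}
let $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. Otherwise reject the step: let $x_{k+1}=x_k$ and choose $N_{k+1}\in\{N_k+1,\dots,N\}$.
\end{itemize}

An iteration with $N_k=N$ is called successful if \eqref{test} holds and unsuccessful otherwise.

\section{Convergence analysis}

The first assumption is the one made in \cite{ipas}. It is in force throughout this section, together with \eqref{sums}.

\begin{assumption}\label{A1}
The functions $f_1,\dots,f_N$ are bounded from below and have $L$-Lipschitz gradients.
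\end{assumption}

We may take $L\ge1$. Adding a common constant to the $f_i$ does not affect the algorithm, so we may also take $f\ge0$. Then $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$, and hence
\begin{equation}\label{self}
\|\nabla f(x)\|^2\le2Lf(x),\qquad|f(x')-f(x)|\le\sqrt{2Lf(x)}\,\|x'-x\|+\tfrac L2\|x'-x\|^2 .
\end{equation}
The restriction of $f$ to $S$ has the gradient $g(u)=P\nabla f(u)$, $u\in S$. Its Hessian $H(u)$, when it exists, is a symmetric operator on $\ker A$ with $\|H(u)\|\le L$. The second assumption depends on an exponent $\gamma\in[0,1]$ and is used only where stated.

\begin{assumption}\label{A2}
If $\gamma>0$, the restriction of $f$ to $S$ is twice differentiable and $\|H(u)-H(u')\|\le L_H\|u-u'\|^\gamma$ for some $L_H$ and all $u,u'\in S$. If $\gamma=0$, nothing is required.
\end{assumption}

In this section $M$ is a finite positive constant that may change from line to line. It does not depend on the iteration counter, but it may depend on the sample path. Constants with subscripts keep their values.

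We begin with the mini-batch case. The argument is that of \cite[Lemmas 4.3 and 4.4]{ipas}, arranged so that it allows zero weights and needs no integrability assumption.

\begin{lemma}\label{mini}
Almost surely on the event that $N_k<N$ for all $k$, the sequence $\{f(x_k)\}$ converges and $\sum_k\|d(x_k)\|^2<\infty$.
\end{lemma}
\begin{proof}
Let $d_i(x)=\pi_S(x-\nabla f_i(x))-x$. Since $\pi_S$ is affine, $d=\sum_iw_id_i$, and so $\|d\|^2\le\sum_iw_i\|d_i\|^2$. Let $\mathcal B_k$ be the event that $N_k<N$ and that some $i$ with $w_i>0$ violates
\begin{equation}\label{each}
f_i(\bar x_k)\le f_i(x_k)-\tfrac c2\|d_i(x_k)\|^2+cC_A^2\eta_k^2+C\varepsilon_k .
\end{equation}
This event is determined before $\D_k$ is drawn. If all entries of $\D_k$ equal a violating index $i$, then $\|s_k\|^2\ge\frac12\|d_i(x_k)\|^2-C_A^2\eta_k^2$ by \eqref{err}, and \eqref{ac} fails. So step $k$ is rejected with probability at least $w_*^N\,\mathbb P(\mathcal B_k)$, where $w_*$ is the smallest positive weight. Every path has at most $N$ rejections. Thus $\sum_k\mathbb P(\mathcal B_k)\le Nw_*^{-N}$, and a.s. only finitely many $\mathcal B_k$ occur.

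Consequently, a.s. on the event in question, for all large $k$ the step is accepted and \eqref{each} holds whenever $w_i>0$. The weighted sum of these inequalities gives
$$f(x_{k+1})\le f(x_k)-\tfrac c2\|d(x_k)\|^2+cC_A^2\eta_k^2+C\varepsilon_k,$$
and Lemma \ref{RS} applies.
\end{proof}

Next we fix a path on which $N_k=N$ for $k\ge k_2$, and we consider only such $k$. The arguments for this case are deterministic. Put
$$u_k=\pi_S(x_k),\qquad v_k=x_k-u_k,\qquad F_k=f(u_k),\qquad g_k=g(u_k),$$
$$\xi_k=\|v_k\|+C_A\eta_k,\qquad\mu_k=(1+\sqrt{F_k})\,\xi_k .$$
By \eqref{d} and \eqref{err},
\begin{equation}\label{pk}
p_k=-P\nabla f(x_k)+(\delta_k-v_k),\qquad P\nabla f(x_k)=g_k+\zeta_k,
\end{equation}
where $\|\delta_k\|\le C_A\eta_k$, $\delta_k-v_k\perp\ker A$, $\zeta_k\in\ker A$ and $\|\zeta_k\|\le L\xi_k$. Moreover,
\begin{equation}\label{dg}
\|d(x_k)\|\le\|g_k\|+(1+L)\xi_k .
\end{equation}
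A successful iteration gives
\begin{equation}\label{uv}
u_{k+1}=u_k-t_k(g_k+\zeta_k),\qquad v_{k+1}=(1-t_k)v_k+t_k\delta_k,
\end{equation}
and an unsuccessful one gives $u_{k+1}=u_k$ and $\|v_{k+1}\|\le C_A\eta_k$. In both cases $\|v_{k+1}\|\le\xi_k$.

\begin{lemma}\label{xi}
In successful iterations $t_k\ge t_*:=\min\{1,2\beta c(1-c_1)/L\}$. Furthermore, for $s\in[1,2]$ and all $K>k_2$,
$$\sum_{k=k_2}^{K-1}\xi_k^s\le M\Big(1+\sum_{k=0}^{K-1}\eta_k^s\Big).$$
In particular, $\sum_k\xi_k^2<\infty$.
\end{lemma}
\begin{proof}
By \eqref{test} and the descent lemma, every step size not exceeding $2c(1-c_1)/L$ satisfies \eqref{ls}. This gives $t_k\ge t_*$. Hence $\|v_{k+1}\|\le(1-t_*)\|v_k\|+C_A\eta_k$ in both types of iterations, and by convexity
$$\|v_{k+1}\|^s\le(1-t_*)\|v_k\|^s+t_*(C_A\eta_k/t_*)^s .$$
Summation over $k$ proves the estimate.
\end{proof}

The following inequality holds for successful and unsuccessful iterations alike.

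\begin{lemma}\label{descent}
With $a=cc_1t_*/2$ and some constant $M_1$,
\begin{equation}\label{F}
F_{k+1}\le F_k-a\|g_k\|^2+M_1\mu_k+\varepsilon_k .
\end{equation}
Moreover, $|f(x_k)-F_k|\le M\mu_k$.
\end{lemma}
\begin{proof}
The sequence $\{\xi_k\}$ is bounded, so $\xi_k^2\le M\mu_k$. The last claim now follows from \eqref{self}. It implies $f(x_k)\le M(1+F_k)$, and therefore $\|\nabla f(x_k)\|\xi_k\le M\mu_k$. By \eqref{pk},
\begin{equation}\label{lowp}
\|p_k\|^2\ge\|P\nabla f(x_k)\|^2\ge\tfrac12\|g_k\|^2-L^2\xi_k^2 .
\end{equation}

Suppose that the iteration is successful. Then
$$f(x_{k+1})\le f(x_k)-cc_1t_*\|p_k\|^2+\varepsilon_k .$$
In particular $f(x_{k+1})\le M(1+F_k)$, so \eqref{self} and $\|v_{k+1}\|\le\xi_k$ give $F_{k+1}\le f(x_{k+1})+M\mu_k$. Together with \eqref{lowp} this proves \eqref{F}.

Suppose that it is unsuccessful. Inserting \eqref{pk} in the negation of \eqref{test} yields
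$$(1-c)\|P\nabla f(x_k)\|^2<\nabla f(x_k)^T(\delta_k-v_k)+c\|\delta_k-v_k\|^2\le M\mu_k .$$
Thus $\|g_k\|^2\le M\mu_k$ by \eqref{lowp}. Since $F_{k+1}=F_k$, \eqref{F} holds if $M_1$ is large enough.
\end{proof}

The error $\mu_k$ in \eqref{F} is in general not summable. The next lemma is the key to overcoming this. It splits $f$ into a part $W$ comparable to $\|g\|^2$ and a part $V$ that a gradient step can hardly increase, \emph{even if the step size exceeds $2/L$}.

\begin{lemma}\label{split}
Suppose that Assumption A\ref{A2} holds with $\gamma\in(0,1]$. Then $f=V+W$ on $S$, where
\begin{equation}\label{W}
V(u)\ge0,\qquad\frac{\|g(u)\|^2}{4L}\le W(u)\le2L\|g(u)\|^2,
\end{equation}
and there is a constant $M$ such that for all $u\in S$, $\zeta\in\ker A$ and $t\in[t_*,1]$
\begin{equation}\label{V}
V\big(u-t(g(u)+\zeta)\big)\le V(u)+M\big(\|g(u)\|^{2+2\gamma}+\|\zeta\|^2\big).
\end{equation}
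If $H$ is only locally $\gamma$-H\"older, then \eqref{W} still holds, and \eqref{V} holds for $u$ in any given bounded set.
\end{lemma}
\begin{proof}
Let $\psi(h)=1/\max\{1,h\}$ and define
$$B(u)=\psi(H(u)),\qquad T(u)=u-B(u)g(u),$$
$$V(u)=\min\Big\{f(T(u)),\;f(u)-\frac{\|g(u)\|^2}{4L}\Big\},\qquad W=f-V .$$
Write $g,H,B$ for the values at $u$. The operators $B$ and $H$ commute, $L^{-1}I\preceq B\preceq I$, and $BH\preceq I$. By Lemma \ref{matrix}, the map $B(\cdot)$ is $\gamma$-H\"older. The bounds \eqref{W} follow from \eqref{self} and from $|f(u)-f(T(u))|\le(1+L/2)\|g\|^2$. By Taylor's formula,
$$f(u)-f(T(u))\ge g^TBg-\tfrac12g^TBHBg-M\|g\|^{2+\gamma}\ge\frac{\|g\|^2}{2L}-M\|g\|^{2+\gamma}.$$
So there is $r_0\in(0,1]$ such that $V(u)=f(T(u))$ whenever $\|g\|\le r_0$.

Now put $u^+=u-t(g+\zeta)$, $r=\|g\|+\|\zeta\|$ and $\omega=\|g\|^{1+\gamma}+\|\zeta\|$. We have to show that $V(u^+)-V(u)\le M\omega^2$.

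If $r\ge r_0$, then either $\|\zeta\|\ge r/2$ or $\|g\|\ge r/2\ge r_0/2$, and in both cases $r\le M\omega$. Hence
$$V(u^+)-V(u)\le f(u^+)-f(u)+W(u)\le Mr^2\le M\omega^2 .$$

Let $r<r_0$. Then $r^{1+\gamma}\le2\omega$ and $\|g(u^+)\|\le(1+L)r$, and the points $u^+$, $T(u)$, $T(u^+)$ lie within distance $(2+L)r$ of $u$. Define $q=(I-BH)g$. The operator $I-BH$ annihilates every eigenvector of $H$ with eigenvalue at least $1$. So $q$ is a combination of the remaining eigenvectors, and
\begin{equation}\label{q}
q^THq\le\|q\|^2 .
\end{equation}
The H\"older continuity of $H$ gives
$$g(T(u))=g-HBg+O(r^{1+\gamma})=q+O(\omega).$$
Using also the H\"older continuity of $B$, we get
\begin{align*}
\Delta:=T(u^+)-T(u)&=(u^+-u)-B\big(g(u^+)-g\big)-\big(B(u^+)-B\big)g(u^+)\\
&=(I-BH)(u^+-u)+O(r^{1+\gamma})=-tq+O(\omega).
\end{align*}
On the segment from $T(u)$ to $T(u^+)$ the Hessian equals $H+O(r^\gamma)$. Since $\|\Delta\|\le Mr$, we have $r^\gamma\|\Delta\|^2\le M\omega\|\Delta\|\le M\omega(\|q\|+\omega)$. Therefore
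\begin{align*}
f(T(u^+))-f(T(u))&\le g(T(u))^T\Delta+\tfrac12\Delta^TH\Delta+M\omega(\|q\|+\omega)\\
&\le-t\|q\|^2+\tfrac{t^2}2q^THq+M\omega(\|q\|+\omega)\\
&\le-\tfrac{t_*}2\|q\|^2+M\omega(\|q\|+\omega)\le M\omega^2,
\end{align*}
where we used \eqref{q}, $t_*\le t\le1$ and Young's inequality. As $V(u^+)\le f(T(u^+))$ and $V(u)=f(T(u))$, this proves \eqref{V}.

H\"older continuity was used only within distance $2+L$ of $u$, which gives the last assertion.
\end{proof}

The values $F_k$ decrease by $a\|g_k\|^2$ up to a large error, whereas $V$ has a small error but no guaranteed decrease. We interpolate between them by a merit function that behaves like $f$ where the gradient is large and like $V$ where it is small.

\begin{lemma}\label{full}
Suppose that Assumption A\ref{A2} holds with $\gamma\in[0,1]$ and that $\sum_k\eta_k^{1+\gamma}<\infty$. Then $\{F_k\}$ converges and $\sum_k\|g_k\|^{2+2\gamma}<\infty$. If $\{x_k\}$ is bounded, local H\"older continuity of $H$ suffices.
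\end{lemma}
\begin{proof}
By Lemma \ref{xi}, $\sum_k\xi_k^{1+\gamma}<\infty$. Since $1+\gamma\le2$, we also have
\begin{equation}\label{mu}
\mu_k^{1+\gamma}\le2(1+F_k)\xi_k^{1+\gamma}.
\end{equation}
For $\gamma=0$ the claim follows from \eqref{F} and Lemma \ref{RS} applied to $1+F_k$.

Let $\gamma>0$, $V_k=V(u_k)$ and $W_k=W(u_k)$. By \eqref{uv} and \eqref{V}, there is a constant $M_2$ such that
\begin{equation}\label{Vk}
V_{k+1}-V_k\le M_2(\|g_k\|^{2+2\gamma}+\xi_k^2).
\end{equation}
In unsuccessful iterations this is trivial. Put $\sigma=a/(8LM_2)$ and define
$$\theta(s)=\frac{s^{1+\gamma}}{s^\gamma+\sigma}\quad(s\ge0),\qquad\Phi_k=V_k+\theta(W_k).$$
With $y=s^\gamma/(s^\gamma+\sigma)$ one finds $\theta'(s)=(1+\gamma)y-\gamma y^2$, which is nondecreasing in $y\in[0,1]$. Thus $\theta$ is convex and $0\le\theta'(s)\le\min\{1,2s^\gamma/\sigma\}$.

Let $\tau_k\in[0,1]$ be the slope of the chord of $\theta$ between $W_k$ and $W_{k+1}$, or $\theta'(W_k)$ if these coincide. By convexity, $\tau_k$ is at least the slope of the chord between $0$ and $W_k$. Hence
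\begin{equation}\label{tau}
\frac{W_k^\gamma}{W_k^\gamma+\sigma}\le\tau_k\le\frac2\sigma\max\{W_k,W_{k+1}\}^\gamma .
\end{equation}
Since $W_k=F_k-V_k$, we have the identity
$$\Phi_{k+1}-\Phi_k=(1-\tau_k)(V_{k+1}-V_k)+\tau_k(F_{k+1}-F_k).$$
The left inequality in \eqref{tau} says that $(1-\tau_k)W_k^\gamma\le\sigma\tau_k$, and \eqref{W} gives $\|g_k\|^{2\gamma}\le4LW_k^\gamma$. By the choice of $\sigma$,
$$(1-\tau_k)M_2\|g_k\|^{2+2\gamma}\le\tfrac a2\tau_k\|g_k\|^2 .$$
Inserting \eqref{F} and \eqref{Vk} in the identity, we therefore obtain
\begin{equation}\label{Phi}
\Phi_{k+1}-\Phi_k\le-\tfrac a4\tau_k\|g_k\|^2+\tau_k\big(M_1\mu_k-\tfrac a4\|g_k\|^2\big)+M_2\xi_k^2+\varepsilon_k .
\end{equation}

The second term on the right can be positive only if $\|g_k\|^2\le4M_1\mu_k/a$. In that case also $\|g_{k+1}\|^2\le M\mu_k$, because $\|g_{k+1}\|\le(1+L)\|g_k\|+L^2\xi_k$. Then \eqref{W} and \eqref{tau} give $\tau_k\le M\mu_k^\gamma$. So this term never exceeds $M\mu_k^{1+\gamma}$.

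Since $\theta(s)\ge s/2$ for $s^\gamma\ge\sigma$, and $V_k\ge0$, we have $F_k\le2\Phi_k+\sigma^{1/\gamma}$. Using \eqref{mu} and $\xi_k^2\le M\xi_k^{1+\gamma}$ in \eqref{Phi}, we arrive at
$$1+\Phi_{k+1}\le(1+M\xi_k^{1+\gamma})(1+\Phi_k)-\tfrac a4\tau_k\|g_k\|^2+\varepsilon_k .$$
By Lemma \ref{RS}, $\{\Phi_k\}$ converges and $\sum_k\tau_k\|g_k\|^2<\infty$. In particular, $W_k\le F_k$ is bounded, so \eqref{W} and \eqref{tau} imply $\|g_k\|^{2\gamma}\le M\tau_k$. This proves $\sum_k\|g_k\|^{2+2\gamma}<\infty$. Finally, $0\le F_k-\Phi_k\le W_k\to0$, so $\{F_k\}$ converges.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that Assumption A\ref{A1} holds and let $\{x_k\}$ be generated by IPAS. Then the following statements hold a.s.
\begin{itemize}
\item[a)] $Ax_k\to b$, and there is a finite random variable $Z$ such that for all $K$
\begin{equation}\label{rate}
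\sum_{k=0}^{K-1}\|d(x_k)\|^2\le Z\Big(1+\sum_{k=0}^{K-1}\eta_k\Big)^2 .
\end{equation}
The right-hand side is $o(K)$, and $d(x_k)\to0$ along a set of indices of density one.
\item[b)] If Assumption A\ref{A2} holds with $\gamma\in[0,1]$ and $\sum_k\eta_k^{1+\gamma}<\infty$, then $\{f(x_k)\}$ converges,
$$\sum_{k=0}^\infty\|d(x_k)\|^{2+2\gamma}<\infty,$$
and every accumulation point of $\{x_k\}$ is a stationary point of \eqref{problem}.
\end{itemize}
On the paths where $\{x_k\}$ is bounded, the square on the right of \eqref{rate} can be omitted, and b) requires only local H\"older continuity of $H$.
\end{theorem}
\begin{proof}
In the mini-batch case all claims follow from Lemma \ref{mini}, the identity $Ad(x)=b-Ax$ and the continuity of $d$. So consider a path with $N_k=N$ for $k\ge k_2$.

a) Lemma \ref{xi} gives $v_k\to0$, that is, $Ax_k\to b$. Put
$$\Xi_K=1+\sum_{k=k_2}^{K-1}\xi_k,\qquad G_K=1+\max_{k_2\le k\le K}\sqrt{F_k}.$$
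Summing \eqref{F}, we get for every $j$ with $k_2\le j\le K$
$$F_j+a\sum_{k=k_2}^{j-1}\|g_k\|^2\le MG_K\Xi_K .$$
Maximizing over $j$ shows that $G_K^2\le MG_K\Xi_K$, so $G_K\le M\Xi_K$. Now \eqref{rate} follows from the case $j=K$, \eqref{dg} and Lemma \ref{xi}. The finitely many terms with $k<k_2$ are absorbed in $Z$. If $\{x_k\}$ is bounded, then so is $\{G_K\}$, and the square is not needed.

For fixed $j$, the Cauchy--Schwarz inequality gives
$$\limsup_{K\to\infty}\frac1K\Big(1+\sum_{k<K}\eta_k\Big)^2\le\sum_{k\ge j}\eta_k^2,$$
and the last sum tends to zero as $j\to\infty$. So the Ces\`aro means of $\|d(x_k)\|^2$ tend to zero. By the Koopman--von Neumann lemma, a nonnegative sequence with this property tends to zero along a set of density one.

b) Summability follows from Lemma \ref{full}, \eqref{dg} and $\sum_k\xi_k^2<\infty$. Since $\{F_k\}$ converges, $\mu_k\to0$, and $\{f(x_k)\}$ converges by Lemma \ref{descent}. As $d$ is continuous and $d(x_k)\to0$, every accumulation point is a zero of $d$.
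\end{proof}

For $\gamma=1$ the condition on the tolerances is already part of the method.

\begin{corollary}\label{cor}
Suppose that Assumption A\ref{A1} holds. If $\nabla^2f$ is Lipschitz continuous, or if $f\in C^3$ and $\{x_k\}$ is bounded, then a.s. $\sum_k\|d(x_k)\|^4<\infty$ and all accumulation points of $\{x_k\}$ are stationary.
\end{corollary}

The logistic loss has bounded second and third derivatives. Corollary \ref{cor} therefore covers the test problems of \cite{ipas} with the tolerances of order $k^{-0.51}$ used there, whether or not the iterates are bounded.

If one is willing to change the algorithm, the Hessian can be dispensed with. Measuring decrease by the Lagrangian is a standard device, used for instance in inexact restoration \cite{martinez}. In IPAS a suitable multiplier is already available from step S2.

\begin{proposition}\label{lag}
Modify the iterations with $N_k=N$ by omitting the test \eqref{test} and replacing $f_{\N_k}$ in \eqref{ls} with $\mathcal L_k(x)=f(x)+\tilde\lambda_k^T(Ax-b)$. Then Assumption A\ref{A1} implies $\sum_k\|d(x_k)\|^2<\infty$ a.s.
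\end{proposition}
\begin{proof}
Lemma \ref{mini} is unaffected. For $k\ge k_2$ we have $p_k=-\nabla\mathcal L_k(x_k)$, so $t_k\ge t_*$, and \eqref{uv} and Lemma \ref{xi} remain valid. The function $\mathcal L_k$ coincides with $f$ on $S$, and $\|\nabla\mathcal L_k(x_{k+1})\|\le(1+L)\|p_k\|$. Expanding $\mathcal L_k$ at $x_k$ and at $x_{k+1}$ gives
\begin{align*}
F_{k+1}-F_k&\le\mathcal L_k(x_{k+1})-\mathcal L_k(x_k)+(2+L)\|p_k\|\xi_k+L\xi_k^2\\
&\le-\tfrac12c_1t_*\|p_k\|^2+M\xi_k^2+\varepsilon_k .
\end{align*}
Hence $\sum_k\|p_k\|^2<\infty$, and it remains to note that $\|d(x_k)-p_k\|\le C_A\eta_k$.
\end{proof}

\section{Sharpness results}

We return to the unmodified method. In this section $\{\eta_k\}$ is any positive nonincreasing sequence, and the parameters $\beta,c,c_1,\varepsilon_k$ are arbitrary. We take $N=N_0=1$ and $x=(u,v)$ with the single constraint $v=0$, where $v\in\R$. The inexact projections of $(u,v)$ in iteration $k$ are then the points $(u,v')$ with $|v'|\le\eta_k$. By a \emph{run} we mean the iterates obtained for some starting point and some admissible choice of these projections.

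The first example shows that the summability exponent in Theorem \ref{main} b) cannot be lowered, and that the bound in a) for bounded iterates has the right order.

\begin{proposition}\label{stall}
For $f(u,v)=u^2/4+(v+1)^2/2$ there is a bounded run with $\|d(x_k)\|^2\ge\eta_k/4$ for all $k$.
\end{proposition}
\begin{proof}
Let $x_0=(2\sqrt{\eta_0},0)$. Suppose that $x_k=(u,0)$, so $\|d(x_k)\|^2=u^2/4$. If $u^2/4<\eta_k$, choose $p_k=(-u/2,\eta_k)$. Then $\nabla f(x_k)^Tp_k>0$, the iteration is unsuccessful, and an exact projection gives $x_{k+1}=x_k$. Otherwise choose $p_k=(-u/2,0)$. Then $x_{k+1}=((1-t_k/2)u,0)$ and $\|d(x_{k+1})\|^2\ge\eta_k/4$. The claim follows by induction.
\end{proof}

The rest of the section is devoted to a run with a nonstationary accumulation point. It is based on a function that is not constant on an arc of critical points, a phenomenon discovered by Whitney \cite{whitney}. R\'ios-Zertuche \cite{rios} used such a function to produce pathological subgradient sequences for a nonsmooth objective. Our objective is smooth and the step size is one. The iterates climb along the arc, driven by a small oscillation in two further variables. They then fall back through a region where the gradient is large, and the cycle is repeated with a smaller amplitude.

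Fix $\gamma\in[0,1]$ and put $\kappa=2+\gamma$. Let $r=1$ if $\gamma=0$ and $r=2$ otherwise. Denote by $\mathcal C^\kappa$ the space of functions whose derivatives of orders $0,\dots,r$ are bounded and whose $r$-th derivative is $(\kappa-r)$-H\"older, with the usual norm. Its elements satisfy Assumptions A\ref{A1} and A\ref{A2}. From now on $M$ does not depend on the scale $\rho$ introduced below, and auxiliary letters from Section 4 are used anew.

We call $\phi$ a \emph{$\rho$-bump} if the $\mathcal C^\kappa$ norm of $\rho^{-\kappa}\phi(\rho\,\cdot)$ is at most $M$. Then $\|D^i\phi\|\le M\rho^{\kappa-i}$ for $i\le r$, and the H\"older constant of $D^r\phi$ is at most $M$. A sum of $\rho_j$-bumps with disjoint supports and $\rho_j\to0$ belongs to $\mathcal C^\kappa$. Indeed, the series converges uniformly with its derivatives up to order $r$, and any pair of points meets at most two of the supports.

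We use two classical results. By Assouad's embedding theorem \cite{assouad}, there are $q\in\mathbb N$ and a curve $\Gamma:[0,6]\to\R^q$ with
\begin{equation}\label{snow}
M^{-1}|a-a'|^{1/\kappa}\le\|\Gamma(a)-\Gamma(a')\|\le M|a-a'|^{1/\kappa}.
\end{equation}
After translating and scaling, $\Gamma(0)=0$ and $\|\Gamma\|\le1/2$. By Whitney's extension theorem \cite[Chapter VI, Theorem 4]{stein}, a function $h$ on a compact set with $|h(y)-h(y')|\le M\|y-y'\|^\kappa$ has an extension in $\mathcal C^\kappa$ whose derivatives of orders $1,\dots,r$ vanish on that set. We apply this to $h(\Gamma(a))=a$. By Taylor's formula, the functions
\begin{equation}\label{flat}
y\mapsto\rho^{-\kappa}\big(h(\Gamma(a)+\rho y)-a\big),\qquad a\in[0,6],\quad\rho\in(0,1],
\end{equation}
have uniformly bounded $\mathcal C^\kappa$ norms on any fixed ball.

A \emph{gradient step} for a function $U$ means the map $X\mapsto X-\nabla U(X)$. We write $y=(y',y'')\in\R^q\times\R^q$ and $z\in\mathbb C\cong\R^2$. The next lemma describes one climb.

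\begin{lemma}\label{climb}
For every sufficiently small $\rho>0$ there are a $\rho$-bump $\phi_\rho(y,z)$, supported in $\{\rho/2\le|z|\le3\rho/2\}$, and an integer $n_\rho\ge1/\rho$ with $n_\rho+1\le M_3\rho^{-2-2\gamma}$, such that the following holds. The points $(y_i,z_i)$, $0\le i\le n_\rho$, generated from $(y_0,z_0)=(0,\rho)$ by gradient steps for
$$U_\rho(y,z)=|z|^2+h(y')+\phi_\rho(y,z)$$
satisfy $\|y_i\|^2\le1/2$, $|z_i|=\rho$ and $\|\nabla U_\rho(y_i,z_i)\|\le M\rho$. The value of $U_\rho$ equals $\rho^2$ for $i=0$, changes by at most $M\rho^2$ in each step, and is at least $4$ for $i=n_\rho-1$.
\end{lemma}
\begin{proof}
\emph{Nodes.} Let $\delta=\rho^\gamma/4<\pi/8$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\pi/8]$ and $1$ on $[3\pi/8,\infty)$, and put
$$m_\delta=\int_\R(\chi(\theta+\delta)-\chi(\theta))\chi'(\theta)\,d\theta\in[0,M\delta].$$
Let $a_0=0$. As long as $a_l<5$, use the intermediate value theorem to choose $a_{l+1}\in(a_l,a_l+\rho^\kappa)$ such that
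\begin{equation}\label{nodes}
a_{l+1}-a_l+2m_\delta\|\Gamma(a_{l+1})-\Gamma(a_l)\|^2=\pi\rho^2\sin\delta .
\end{equation}
This is possible because the right-hand side lies in $[\rho^\kappa/2,\rho^\kappa)$. By \eqref{snow}, the ratio $s=(a_{l+1}-a_l)/\rho^\kappa$ satisfies $s+Ms^{2/\kappa}\ge1/2$, so it is bounded away from zero. The process thus stops at some $a_J\in[5,6]$ with $5\rho^{-\kappa}\le J\le M\rho^{-\kappa}$. By \eqref{snow} again, consecutive nodes $\Gamma(a_l)$ are at most $M\rho$ apart, and any two nodes are at least $3c_0\rho$ apart, where $c_0\in(0,1/2]$ does not depend on $\rho$.

\emph{The path.} For $\theta\in\R$ define
$$Y_1(\theta)=\sum_{l=0}^{J-1}\chi(\theta-\pi l)\big(\Gamma(a_{l+1})-\Gamma(a_l)\big),\qquad Y(\theta)=\big(Y_1(\theta),Y_1(\theta-\pi/2)\big),$$
$$G(\theta)=Y(\theta)-Y(\theta+\delta),\qquad E(\theta)=\theta\rho^2\sin\delta+\int_0^\theta G(s)^TY'(s)\,ds .$$
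On $[\pi l,\pi(l+1)]$ the two components of $Y$ move from $\Gamma(a_l)$ to $\Gamma(a_{l+1})$, one after the other. Each contributes $-m_\delta\|\Gamma(a_{l+1})-\Gamma(a_l)\|^2$ to the integral. So \eqref{nodes} gives $E(\pi l)=a_l$ for $0\le l\le J$. Directly from the definitions,
\begin{equation}\label{bounds}
\|Y^{(i)}\|\le M\rho,\qquad\|G^{(i-1)}\|\le M\rho^{\kappa-1},\qquad|E^{(i)}|\le M\rho^\kappa,\qquad1\le i\le4 .
\end{equation}
Let $I=[-\pi/8,\pi J+\pi/8]$. Suppose that $\theta,\theta'\in I$ differ by a nonzero multiple of $\pi$. If $\theta\notin(\pi/8,3\pi/8)+\pi\mathbb Z$, the first components of $Y(\theta)$ and $Y(\theta')$ are two different nodes. Otherwise this is true of the second components. In either case
\begin{equation}\label{sep}
\|Y(\theta)-Y(\theta')\|\ge3c_0\rho .
\end{equation}

\emph{The bump.} Take a smooth function $\chi_1$ that is supported in the interior of $I$, equals $1$ near $[0,\pi J]$, and has derivatives bounded independently of $\rho$. Take also a fixed smooth function $\chi_2$ on $\R^{2q+1}$ that equals $1$ near the origin and is supported in the ball of radius $c_0$. Define
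$$\ell(y,R,\theta)=E(\theta)+G(\theta)^T(y-Y(\theta))+\rho(\cos\delta-1)(R-\rho),$$
$$\tilde\phi(y,R,\theta)=\chi_1(\theta)\,\chi_2\Big(\frac{y-Y(\theta)}\rho,\frac{R-\rho}\rho\Big)\big(\ell(y,R,\theta)-h(y')\big),$$
$$\phi_\rho(y,Re^{\mathrm i\theta})=\sum_{l\in\mathbb Z}\tilde\phi(y,R,\theta+\pi l).$$
By \eqref{sep}, the terms of this sum have disjoint supports.

To see that $\phi_\rho$ is a $\rho$-bump, use the variables $(y/\rho,R/\rho,\theta)$. Take a point in the support of $\tilde\phi$ and an index $l\in\{0,\dots,J\}$ with $|\theta-\pi l|\le\pi/2$. On the unit ball around this point, $\|y-Y(\theta)\|\le M\rho$ and $\|y'-\Gamma(a_l)\|\le M\rho$. On that ball $\rho^{-\kappa}(\ell-a_l)$ has bounded $\mathcal C^\kappa$ norm by \eqref{bounds} and $E(\pi l)=a_l$. The same holds for $\rho^{-\kappa}(h-a_l)$ by \eqref{flat}, and for the cutoff factors by \eqref{bounds}. These uniform local bounds give a global one, since H\"older quotients of distant points are controlled by the supremum norm. Finally, polar coordinates are smooth on the annulus $1/2\le|z|/\rho\le3/2$, so the bound carries over to $\phi_\rho$.

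\emph{The orbit.} Let $\theta\in[0,\pi J]$, $y=Y(\theta)$ and $z=\pm\rho e^{\mathrm i\theta}$. Near this point $h+\phi_\rho=\ell$, and at the point itself
$$\nabla_y\ell=G(\theta),\qquad\partial_R\ell=\rho(\cos\delta-1),\qquad\partial_\theta\ell=E'-G^TY'=\rho^2\sin\delta .$$
Therefore $U_\rho=\rho^2+E(\theta)$, $\nabla_yU_\rho=G(\theta)$ and $\nabla_zU_\rho=2z+(e^{\mathrm i\delta}-1)z$. The gradient step leads to $(Y(\theta+\delta),-e^{\mathrm i\delta}z)$, which has the same form with $\theta+\delta$ in place of $\theta$. So the $i$-th point corresponds to $\theta=i\delta$ for all $i\le n_\rho:=\lfloor\pi J/\delta\rfloor$. All claims now follow from \eqref{bounds}, the bounds on $J$, $E(0)=0$ and $E(\pi J)\ge5$.
\end{proof}

\begin{theorem}\label{counter}
Let $\gamma\in[0,1]$ and suppose that $\limsup_{k\to\infty}k\eta_k^{1+\gamma}>0$. Then there is a problem \eqref{problem} with $f\in\mathcal C^{2+\gamma}$ and one constraint, in a dimension that depends only on $\gamma$, for which IPAS has a bounded run with a feasible nonstationary accumulation point.
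\end{theorem}
\begin{proof}
\emph{Scales.} Choose integers $K_1<K_2<\dots$ with $\inf_jK_j\eta_{K_j}^{1+\gamma}>0$ and put $\rho_j=(4M_3/K_j)^{1/(2+2\gamma)}$. Passing to a subsequence, we may assume that $\rho_{j+1}\le\rho_j^2$ and that $\rho_1\le1/4$ is as small as needed below. Since $\{\eta_k\}$ is nonincreasing, there is a constant $M_4$ such that
\begin{equation}\label{budget}
\rho_j^2\le M_4\eta_k\qquad\text{for all }j\text{ and all }k\le K_j .
\end{equation}
The annuli $\rho_j/2\le|z|\le3\rho_j/2$ are disjoint. So $U=|z|^2+h(y')+\sum_j\phi_{\rho_j}$ is locally of class $\mathcal C^\kappa$ and coincides with $U_{\rho_j}$ near the $j$-th orbit of Lemma \ref{climb}.

\emph{The objective.} We add a scalar variable $\tau$, which serves as a clock, and write $u=(y,z,\tau)$ and $n_j=n_{\rho_j}$. Let $O_j=(0,\rho_j,2^{-n_j})$, and let $X_j$ be the last point of the $j$-th orbit, completed by $\tau=1$. Then $\|O_j\|\le2\rho_j$ and $\|X_j\|^2\le2$. Let $\chi_3$ be smooth, equal to $1$ near the origin and supported in the ball of radius $1/2$, and put
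$$Q(u)=2+\tfrac12\|u\|^2-\sum_j\chi_3\Big(\frac{u-X_j}{\rho_j}\Big)O_{j+1}^T(u-X_j).$$
The $j$-th term of the sum is supported over the $j$-th annulus. It is a $\rho_j$-bump because $\rho_j\|O_{j+1}\|\le2\rho_j^3\le2\rho_j^\kappa$. Finally, let
$$\varphi(u)=\chi_4(u)\Big[(1-\chi_5(\tau))\big(U(y,z)-\tfrac12\tau^2\big)+\chi_5(\tau)Q(u)\Big],$$
where $\chi_4$ is smooth, compactly supported and equal to $1$ for $\|u\|\le3$, and $\chi_5$ is smooth, equal to $0$ for $\tau\le0.6$ and to $1$ for $\tau\ge0.9$. Then $\varphi\in\mathcal C^\kappa$.

Consider gradient steps for $\varphi$ starting from $O_j$. While $\tau\le1/2$, the clock doubles and $(y,z)$ follows the $j$-th orbit. After $n_j$ steps we reach $X_j$, where $\nabla\varphi(X_j)=X_j-O_{j+1}$, so the next point is $O_{j+1}$. We call these $n_j+1$ steps the $j$-th cycle. The sequence starting from $O_1$ is bounded, contains all the points $X_j$, and $\partial_\tau\varphi(X_j)\to1$.

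\emph{Good and bad steps.} Call a step from $u$ to $u^+$ good if $\varphi(u^+)\le\varphi(u)-\|\nabla\varphi(u)\|^2$, and bad otherwise. We claim that
\begin{equation}\label{bad}
0<\|\nabla\varphi(u)\|^2\le M\rho_j^2\qquad\text{for every bad step of the $j$-th cycle.}
\end{equation}
A step with zero gradient is good. In each of the first $n_j-1$ steps of the cycle, Lemma \ref{climb} gives
$$\varphi(u^+)-\varphi(u)\le M\rho_j^2-\tfrac32\tau^2,\qquad\|\nabla\varphi(u)\|^2\le M\rho_j^2+\tau^2 .$$
Such a step can be bad only if $\tau^2\le4M\rho_j^2$, and then \eqref{bad} holds. The last two steps are good if $\rho_1$ is small. Indeed, for the step into $X_j$ we have
$$\varphi(u)-\|\nabla\varphi(u)\|^2\ge4-\tfrac18-\tfrac14-M\rho_j^2\ge3\ge\varphi(X_j),$$
and for the step out of $X_j$ we have
$$\varphi(X_j)-\|X_j-O_{j+1}\|^2\ge2-\tfrac12\|X_j\|^2-M\rho_j\ge\tfrac12\ge\varphi(O_{j+1}).$$

\emph{The run.} Let $L$ be a Lipschitz constant of $\nabla\varphi$ and let $\Lambda=2(1+L)^2/(1-c_1)$. Define $f(u,v)=\varphi(u)+\vartheta(v)$, where $\vartheta$ is smooth, compactly supported, and equal to $\lambda v$ for $|v|\le2$. By \eqref{budget} and \eqref{bad}, we can fix $\lambda\ge1$ so large that
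\begin{equation}\label{nu}
\nu:=\Lambda\|\nabla\varphi(u)\|^2/\lambda\le\min\{1,\eta_k\}
\end{equation}
for every $j$, every bad step of the $j$-th cycle and every $k\le K_j$.

Start IPAS at $(O_1,0)$. We show by induction that it realizes each gradient step, passing from $(u,0)$ to $(u^+,0)$, in at most two iterations. Cycles $1,\dots,j$ then take at most $2\sum_{i\le j}(n_i+1)\le4M_3\rho_j^{-2-2\gamma}=K_j$ iterations, so \eqref{nu} is available throughout the $j$-th cycle. Write $g=\nabla\varphi(u)$.

For a good step, use the exact projection. Then $p_k=(-g,0)$, the test \eqref{test} holds, and $t_k=1$ satisfies \eqref{ls}.

For a bad step, use the inexact projection that gives $p_k=(-g,-\nu)$. Since $\nu\le\lambda$, we have $\nabla f(x_k)^Tp_k=-\|g\|^2-\lambda\nu\le-\|p_k\|^2$, so \eqref{test} holds. The step size $t_k=1$ is accepted, because
$$f(x_k+p_k)-f(x_k)-c_1\nabla f(x_k)^Tp_k\le\tfrac L2\|g\|^2-(1-c_1)\lambda\nu\le0 .$$
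Thus $x_{k+1}=(u^+,-\nu)$. In the next iteration use exact projections. Then $p_{k+1}=(-\nabla\varphi(u^+),\nu)$ and
$$\nabla f(x_{k+1})^Tp_{k+1}\ge\big(\Lambda-(1+L)^2\big)\|g\|^2>0 .$$
This iteration is unsuccessful, and $x_{k+2}=(u^+,0)$.

The run is bounded and contains all the points $(X_j,0)$. Any accumulation point of these is feasible and satisfies $\partial_\tau f=1$, so it is not stationary.
\end{proof}

Theorems \ref{main} and \ref{counter} together settle the case of polynomially decaying tolerances.

\begin{corollary}\label{iff}
Let $\gamma\in[0,1]$ and $\eta_k=\eta_0(k+1)^{-\alpha}$ with $\eta_0,\alpha>0$. The accumulation points of IPAS are a.s. all stationary, for every problem satisfying Assumptions A\ref{A1} and A\ref{A2} and every admissible choice of projections, if and only if $\alpha>1/(1+\gamma)$. The threshold is the same if only bounded runs are considered.
\end{corollary}

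For example, with the exponent $\alpha=0.51$ used in \cite{ipas}, a Lipschitz continuous Hessian guarantees that all accumulation points are stationary, while a $0.96$-H\"older Hessian does not.

\section{Conclusions}

The convergence theorem for IPAS holds without the assumption of bounded iterates. For objectives with a Lipschitz continuous Hessian it extends from one accumulation point to all of them, with no change to the method or to its tolerances. This extension is false under Lipschitz continuity of the gradients alone, and for polynomially decaying tolerances the exact threshold is $\alpha>1/(1+\gamma)$. A line search on the Lagrangian removes the need for second derivatives.

The negative results concern the worst admissible projection errors, and they make no claim about a particular linear solver. The constant $Z$ in \eqref{rate} depends on the sample path. It also remains open whether nonstationary accumulation points can occur in the borderline case where $k\eta_k^{1+\gamma}\to0$ but $\sum_k\eta_k^{1+\gamma}=\infty$.

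\end{document}
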